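# A Strongly Convergent Differential System for a Class of Variational Inequalities with Nonsymmetric Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Let $\Omega_0$ be a closed convex subset of a real Hilbert space $H$. The problem is to find $v^*\in\Omega_0$ such that

$$g(v^*,v^*)\le0,\qquad \langle F(v^*),w-v^*\rangle\ge0\quad\text{for all } w\in\Omega_0 \text{ with } g(v^*,w)\le0. \tag{1.1}$$

Here $F:\Omega_0\to H$, and $g:H\times H\to\mathbb R^m$ is Fréchet differentiable and componentwise convex in $w$. We write

$$h_i(v)=g_i(v,v),\qquad G_i(v)=\nabla_wg_i(v,w)|_{w=v}$$

and make two standing assumptions.

**(A1)** The maps $F$, $G_i$, and $\nabla h_i$ are Lipschitz on bounded subsets of $\Omega_0$.

**(A2)** There is a Kuhn–Tucker pair, that is, a point $(v^*,p^*)\in\Omega_0\times\mathbb R^m_+$ with

$$\Big\langle F(v^*)+\sum_ip_i^*G_i(v^*),\,w-v^*\Big\rangle\ge0\quad\forall w\in\Omega_0,\qquad h(v^*)\le0,\quad\langle p^*,h(v^*)\rangle=0. \tag{1.2}$$

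Relations (1.2) imply (1.1). Conversely, a solution $v^*$ has multipliers if $g(v^*,w)<0$ for some $w\in\Omega_0$.

Antipin [1, Theorem 1] proved that a feedback-controlled gradient system converges to a Kuhn–Tucker pair when $H=\mathbb R^n$, $F$ is monotone, the $h_i$ are convex, and $g$ is *symmetric*, i.e., $g(v,w)=g(w,v)$. His proof also uses (A2), global Lipschitz conditions, and an a priori bound on the dual trajectory. Iterative versions appear in [2]. Symmetry turns (1.2) into the optimality system of an ordinary monotone inequality with convex constraints, for which efficient methods exist (e.g., see [3]).

Without symmetry, known convergence results rest on other requirements. These include strong monotonicity together with a slowly moving feasible set [4, 5], quadratic growth [6], nonsingularity of a Jacobian [7], and calmness of a single-valued solution map with a small modulus [8]. The infinite-dimensional theory of [9] uses weak Mosco continuity of the feasible set, which already fails for the constraint $\langle v,w\rangle\le1$. With an unrestricted number of linear constraints, the problem is PPAD-hard even for monotone $F$ [10].

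In this paper any number $d$ of constraints, $0\le d\le m$, may be nonsymmetric, subject to the following condition.

**(A3)** On $\Omega_0$, the operator $F$ is monotone and all $h_i$ are convex. The functions $g_i$ with $i>d$ are symmetric on $\Omega_0\times\Omega_0$. For each $i\le d$, a number $\lambda_i>0$ is given for which $K_i=G_i-\lambda_i\nabla h_i$ is monotone.

For $i>d$ we define $K_i$ in the same way with $\lambda_i=1/2$. The class of [1] is the case $d=0$. For constraints that are affine in each argument, $K_i$ is automatically monotone, so symmetry is dropped and nothing replaces it.

Under (A1)–(A3), and given upper bounds for the local Lipschitz constants, we prove the following.

* Every trajectory of an explicit autonomous system converges in the norm of $H\times\mathbb R^m$ to a Kuhn–Tucker pair. No bound on the multipliers is assumed. The iterative analog converges as well and reaches Kuhn–Tucker residual $\varepsilon$ in $O(\varepsilon^{-2d-4})$ steps, with a constant independent of the dimension (Theorem 1).
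* If $d\ge1$ and a bound for one Kuhn–Tucker pair is known, then $O(\varepsilon^{-2d-2})$ steps suffice (Theorem 2).
* If $d\ge1$ and the dimension is unrestricted, then every method needs $\Omega(\varepsilon^{-2d})$ evaluations of $F$ in the worst case (Theorem 3).

Theorems 1 and 2 also allow monotonicity and diagonal convexity to fail in finitely many directions, in the sense of Property 3. We know of no earlier method that converges strongly, or has a dimension-free rate, on the whole class (A1)–(A3).

The generality has a cost. The system contains a search over at most $d+1$ scalar parameters, its constants grow rapidly with $d$, and we do not claim that the distance to the limit decreases monotonically. Theorem 3 shows that a search cannot be avoided. For $d=0$ we claim no gain in speed.

Several ingredients are borrowed. The prediction step is that of Korpelevich [11] and Antipin [1]. Parametric families of tractable problems were used for games in [12, 13]. Approaching the first zero of a function along a space-filling curve goes back to Butz [14] (see also [15]), and error-driven search along a curve of parameters is known in adaptive control [16]. Stabilization by a norm constraint is the quasisolution idea (cf. [17]). The function whose zero we need cannot be evaluated, since each of its values requires solving a variational inequality. The main new elements are a logistic feedback that nevertheless never passes a zero and an ordering of the curve that forces strong convergence.

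## 2. MODEL PROBLEMS

### 2.1. Biaffine Constraints

Let

$$g_i(v,w)=\langle\Phi v,w\rangle+\langle l,v\rangle+\langle l',w\rangle-\beta, \tag{2.1}$$

where $\Phi$ is a bounded linear operator. For $\lambda_i=1/2$ we have $K_i(v)=\frac12(\Phi-\Phi^*)v+\frac12(l'-l)$, which is monotone. Hence (A3) asks of this constraint only that its diagonal be convex, i.e., that $\langle\Phi v,v\rangle\ge0$. This covers budget constraints with a nonsymmetric positive semidefinite matrix. It also covers all linear constraints ($\Phi=0$), including those of games in which the players face different constraints.

### 2.2. Nonlinear Constraints

If $G_i$ is strongly monotone with modulus $\mu$ and $\nabla h_i$ is Lipschitz with constant $\ell>0$, then $K_i$ is monotone for $\lambda_i=\mu/\ell$. The asymmetry need not be small.

Some condition on $K_i$ is needed if the monotonicity of $F$ is to be of any use. Take $\Omega_0=\mathbb R\times X$, $F=(-1,0)$, and

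$$g\big((s,x),(s',x')\big)=s'+\langle\Psi(x),x'-x\rangle.$$

The diagonal is linear. However, the solutions of (1.1) are the points $(0,x)$ such that $x$ solves the variational inequality on $X$ with the arbitrary smooth operator $\Psi$.

### 2.3. An Example of Instability

Let $\Omega_0=\mathbb R^2$, $F(v)=(-v_2-1,\,v_1)$, and $g(v,w)=w_1-v_2$. System (1.2) reads

$$v_1=0,\quad v_2=p-1,\quad p\ge1,\quad p(p-1)=0.$$

Its only solution is $v^*=0$, $p^*=1$, and (A1)–(A3) hold with $d=1$. Near this point, the process (6.2) of [1] with increment $\alpha$ is linear, with matrix

$$\alpha\begin{pmatrix}0&1&-1\\-1&0&0\\1&-1&0\end{pmatrix}+O(\alpha^2).$$

The matrix in parentheses has characteristic polynomial $\mu^3+2\mu+1$. One root is negative and the roots sum to zero. Therefore that process is unstable for all small $\alpha$.

Replacing $g$ by its symmetric part, as suggested in [1, Section 4], does not help. The stationarity conditions then give $v_1=p/2$ and $v_2=p/2-1$, so that $h(v)=1>0$. Thus the symmetrized problem has no solution.

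## 3. SYMMETRIZATION WITH FROZEN MULTIPLIERS

Put $z=(v,p)$, $\mathcal H=H\times\mathbb R^m$, $Z=\Omega_0\times\mathbb R_+^m$, and

$$T(z)=\Big(F(v)+\sum_ip_iG_i(v),\ -\lambda_1h_1(v),\dots,-\lambda_mh_m(v)\Big).$$

The set $Z^*$ of Kuhn–Tucker pairs consists of the points $x\in Z$ with $\langle T(x),y-x\rangle\ge0$ for all $y\in Z$. We measure the error at $z\in Z$ by the residual

$$\rho(z)=\operatorname{dist}\big(0,\,T(z)+\mathcal N(z)\big),$$

where $\mathcal N(z)$ is the normal cone to $Z$. If $\rho(v,p)\le\varepsilon$, then $h_i(v)\le\varepsilon/\lambda_i$ for all $i$, and $h_i(v)\ge-\varepsilon/\lambda_i$ whenever $p_i>0$. Convexity in $w$ then gives

$$\langle F(v),w-v\rangle\ge-\varepsilon\Big(|w-v|+\sum_ip_i/\lambda_i\Big)\quad\text{for all } w\in\Omega_0\text{ with } g(v,w)\le0.$$

**Property 1** ([1]). *If $g_i$ is symmetric and $\lambda_i=1/2$, then $\langle K_i(v),w-v\rangle=0$ for all $v,w\in\Omega_0$.*

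This follows by differentiating $g_i(v,v+s(w-v))=g_i(v+s(w-v),v)$ at $s=0+$.

We keep the remaining operators $K_i$ but treat their coefficients as independent parameters.

**Definition 1.** *A monotone model of order $d$ consists of a closed convex set $Q\subset\mathbb R^d$, a linear map $C:\mathcal H\to\mathbb R^d$ with $\|C\|\le1$ and $C(Z)\subset Q$, and a map $A:Z\times Q\to\mathcal H$ that is Lipschitz on bounded sets. It is required that $A(\cdot,q)$ be monotone for every $q\in Q$ and that $A(z,Cz)=T(z)$.*

**Property 2.** *Under (A1) and (A3), there is a monotone model of order $d$.*

**Proof.** Take $Q=\mathbb R^d_+$, $Cz=(p_1,\dots,p_d)$, and

$$A(z,q)=\Big(F(v)+\sum_{i\le m}\lambda_ip_i\nabla h_i(v)+\sum_{i\le d}q_iK_i(v)+\sum_{i>d}p_iK_i(v),\ \big(-\lambda_ih_i(v)\big)_{i\le m}\Big). \tag{3.1}$$

Only monotonicity needs to be checked. Let $\beta_i(v,v')=h_i(v')-h_i(v)-\langle\nabla h_i(v),v'-v\rangle\ge0$. By Property 1, the product $\langle A(z,q)-A(z',q),z-z'\rangle$ equals

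$$\langle F(v)-F(v'),v-v'\rangle+\sum_{i\le d}q_i\langle K_i(v)-K_i(v'),v-v'\rangle+\sum_{i\le m}\lambda_i\big(p_i\beta_i(v,v')+p_i'\beta_i(v',v)\big).$$

Every term is nonnegative. □

**Property 3.** *Let $P:H\to\mathbb R^k$ be linear with $\|P\|\le1$, and let $\mu\ge0$. Assume (A1), and weaken (A3) by requiring only that $F+\mu P^*P$ and $K_i+\mu P^*P$ $(i\le d)$ be monotone and that all functions $h_i(v)+\frac\mu2|Pv|^2$ be convex. Then there is a monotone model of order $d+k$.*

**Proof.** Take $Q=\mathbb R^d_+\times\mathbb R^k$ and $Cz=(p_1,\dots,p_d,Pv)$. For $(q,y)\in Q$, modify (3.1) by adding $\mu P^*(Pv-y)$ to $F$ and to $K_1,\dots,K_d$, and by adding $\frac\mu2|Pv-y|^2$ to each $h_i$. The preceding computation applies to the modified maps. All added terms, including those in $\nabla h_i$, vanish for $y=Pv$. □

In particular, a constraint (2.1) is allowed whenever the negative spectral subspace of $\Phi+\Phi^*$ is finite-dimensional.

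## 4. REDUCTION TO A SCALAR SEARCH

Fix a monotone model of order $d$ and an arbitrary initial point $z^0\in Z$. In Sections 4 and 5 we shift $z$ by $z^0$ and $q$ by $Cz^0$, so that $z^0=0\in Z$ and $0\in Q$. For $q\in Q$ and $r\ge0$, put

$$S(q,r)=\{x\in Z^*:\ Cx=q,\ |x|\le r\}.$$

Minty's lemma [18, Chapter III] states that, for a continuous monotone map $A_0$ on $Z$ and $x\in Z$, the inequalities $\langle A_0(x),y-x\rangle\ge0$ $(y\in Z)$ are equivalent to $\langle A_0(y),y-x\rangle\ge0$ $(y\in Z)$. Hence

$$S(q,r)=\{x\in Z:\ Cx=q,\ |x|\le r,\ \langle A(y,q),y-x\rangle\ge0\ \ \forall y\in Z\}. \tag{4.1}$$

This set is closed and convex, although $Z^*$ need not be convex.

**Definition 2.** *A scan of order $\sigma\ge1$ is a curve $(q(\theta),r(\theta))\in Q\times\mathbb R_+$, $\theta\ge0$, that is constant on $[0,1]$ and satisfies*

$$|q(\theta)-q(\theta')|\le|\theta-\theta'|^{1/\sigma},\qquad|r(\theta)-r(\theta')|^2\le|\theta-\theta'|^{1/\sigma}. \tag{4.2}$$

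*The scan is ordered if, whenever $0\le r'<r(\theta)$, it visits the point $(q(\theta),r')$ at some $\theta'\in[1,\theta)$. A value $\theta$ is admissible if $S_\theta=S(q(\theta),r(\theta))$ is nonempty.*

**Lemma 1.** *There is an ordered scan of order $d+1$, starting at the origin, with the following property. For every $R$, it visits all points of $Q\times\mathbb R_+$ with $|q|\le R$ and $r\le R$ on an interval $[1,\Theta]$, where $\Theta$ depends only on $d$ and $R$.*

**Proof.** We modify Lebesgue's construction [19]. Write the points of $I=[0,1]^{d+1}$ as $(\xi,r)$. Put $M=4^{d+1}$ and $\Lambda=\operatorname{diag}(\frac14,\dots,\frac14,\frac12)$. Cut $I$ into boxes $b_j+\Lambda I$, $0\le j<M/2$. Number them so that $b_0=0$ and the boxes in the lower half $r\le1/2$ come first, and set $b_{M/2}=0$.

Given a continuous loop $\Gamma:[0,1]\to I$ based at the origin, define a new loop as follows. On $[2j/M,(2j+1)/M]$ it is the copy $b_j+\Lambda\Gamma(Ms-2j)$. On $[(2j+1)/M,(2j+2)/M]$ it runs linearly from $b_j$ to $b_{j+1}$. This operation is a contraction with ratio $1/2$ in the uniform metric. Let $\Gamma$ be its fixed point.

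The number $\delta_1=\max_{x\in I}\operatorname{dist}(x,\Gamma([0,1]))$ satisfies $\delta_1\le\delta_1/2$ by self-similarity. Thus $\Gamma$ fills $I$, and each copy fills its box.

Let $\delta_2$ be the supremum of $\operatorname{dist}((\xi,r'),\Gamma([0,s]))$ over all $s$ and $r'$ such that $\Gamma(s)=(\xi,r)$ and $0\le r'\le r$. This distance vanishes on the linear pieces joining two lower boxes, because $r=0$ there. It also vanishes if $r'\le1/2$ and all lower copies have been traversed by time $s$. In every other case, $s$ belongs to a copy whose box contains $(\xi,r')$, and the distance is at most $\delta_2/2$. Hence $\delta_2=0$. In other words, every point directly below $\Gamma(s)$ is visited before time $s$.

On an interval $[jM^{-k},(j+1)M^{-k}]$, each coordinate $\xi_i$ varies by at most $4^{1-k}$, and $r$ varies by at most $2^{1-k}$. This follows by induction on $k$: on a copy we rescale, and on a linear piece each coordinate varies by at most $M^{1-k}$. Choosing $k$ with $M^{-k-1}<|s-s'|\le M^{-k}$, we obtain

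$$|\xi_i(s)-\xi_i(s')|\le32|s-s'|^{1/(d+1)},\qquad|r(s)-r(s')|^2\le64|s-s'|^{1/(d+1)}.$$

Since $\Gamma(s/M)=\Lambda\Gamma(s)$, the formula $\Gamma(s)=\Lambda^{-k}\Gamma(M^{-k}s)$ extends $\Gamma$ to a map of $[0,\infty)$ onto $\mathbb R^{d+1}_+$. The extension retains both estimates and the order property.

Finally, the function $\zeta(s)=\frac s2\sin\ln(1+s)$ is 1-Lipschitz and maps $\mathbb R_+$ onto $\mathbb R$. The required scan is

$$(\xi(\theta),r(\theta))=\Gamma\left(\frac{(\theta-1)_+}{(64(d+1))^{d+1}}\right),\qquad q(\theta)=\pi_Q\big(\zeta(\xi_1(\theta)),\dots,\zeta(\xi_d(\theta))\big),$$

where $\pi_Q$ is the projection onto $Q$. □

There is a simpler choice if $d\ge1$ and we know a number $r_0$ such that $|x|\le r_0$ for some $x\in Z^*$. The Peano–Hilbert curve $\gamma$ maps $[0,1]$ onto $[-r_0,r_0]^d$ and is Hölder with exponent $1/d$ [20]. For $d=1$ we take $\gamma$ affine. If $c_0=c_0(d,r_0)>0$ is small enough, then

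$$q(\theta)=\pi_Q\,\gamma\big(\min\{1,c_0(\theta-1)_+\}\big),\qquad r(\theta)=r_0 \tag{4.3}$$

is a scan of order $d$ with an admissible value in $[1,1+1/c_0]$.

## 5. A METHOD OF GRADIENT TYPE WITH LOGISTIC FEEDBACK

Fix a scan of order $\sigma$. Choose nonnegative nondecreasing $C^1$ functions $a(\theta)$ and $L(\theta)$ such that

$$a(\theta)\ge2\big(1+|A(0,q(\theta))|+|q(\theta)|+r(\theta)\big), \tag{5.1}$$

$$|A(z,q)-A(z',q')|\le L(\theta)\big(|z-z'|+|q-q'|\big)\quad\text{if } |z|,|z'|,|q|,|q'|\le2a(\theta). \tag{5.2}$$

For a given scan, this requires only upper bounds for $|T(z^0)|$ and for the Lipschitz constants of $A$ on balls. We often omit the argument $\theta$.

Let $D(z,r)$ be $z$ minus its projection onto the ball $\{x:|x|\le r\}$. The map $D(\cdot,r)$ is 1-Lipschitz, and $|D(z,r)|=(|z|-r)_+$. Put

$$\alpha=\frac1{2L+6},\qquad B(z)=A(z,q)+C^*(Cz-q)+D(z,r).$$

Define the prediction $\bar z$, the corrected point $u$, and the error signal $E$ by

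$$\bar z=\pi_Z\big(z-\alpha B(z)\big),\qquad u=\pi_Z\big(z-\alpha B(\bar z)\big),$$

$$E=\frac{\alpha}{4a^2}\Big(|z-\bar z|^2+|C\bar z-q|^2+|D(\bar z,r)|^2\Big).$$

These are explicit functions of $(z,\theta)$. With $\kappa=e^{-3\sigma}/4$, the controlled system is

$$\frac{dz}{dt}+z=u,\qquad\frac{d\psi}{dt}=\psi(E-\psi),\qquad\frac{d\theta}{dt}=\kappa\psi^{\sigma+1}, \tag{5.3}$$

with $z(0)=z^0$, $\psi(0)=1$, and $\theta(0)=0$. The variable $\psi$ acts as a running average of $E$, and the scan slows down as this average falls.

A *trajectory* is a $C^1$ solution with $z(t)\in Z$. The right-hand side is in general only Hölder in $\theta$. We do not claim uniqueness, and all assertions apply to every trajectory. The corresponding iteration, with the same initial data, is

$$z_{k+1}=u_k,\qquad\psi_{k+1}=\psi_k\exp(E_k-\psi_k),\qquad\theta_{k+1}=\theta_k+\kappa\psi_k^{\sigma+1}. \tag{5.4}$$

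Each step uses two evaluations of $A$ and two projections onto $Z$.

**Lemma 2.** *Let $Z_\theta=\{z\in Z:|z|\le a(\theta)\}$, and let $z\in Z_\theta$.*

*(i) We have $u\in Z_\theta$ and $0\le E\le1$.*

*(ii) If $x\in S_{\theta'}$ and $\Delta=|\theta'-\theta|^{1/\sigma}\le1$, then $|z-x|\le2a$ and*

$$|u-x|^2-|z-x|^2\le4a^2(\Delta-E). \tag{5.5}$$

*(iii) With $c_1(\theta)=216a^2(L+3)^3$, there is an $\eta\in\mathcal N(\bar z)$ such that*

$$|A(\bar z,q)+\eta|^2\le c_1E,\qquad\rho(\bar z)^2\le c_1E. \tag{5.6}$$

**Proof.** On the part of $Z$ where $|z|\le2a$, the map $B$ is Lipschitz with constant $L+2\le1/(2\alpha)$. Moreover, $|B(0)|\le a/2$. Hence $|\bar z-z|\le\alpha|B(z)|\le a/2$ and $|\bar z|\le3a/2$. Since $\alpha\le1/6$, we get $E\le\frac1{24}(\frac14+4+\frac94)<1$.

For $x\in Z$, add the projection inequalities

$$\langle z-\alpha B(\bar z)-u,\,x-u\rangle\le0,\qquad\langle z-\alpha B(z)-\bar z,\,u-\bar z\rangle\le0.$$

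This gives the usual extragradient estimate

$$\begin{aligned}|u-x|^2-|z-x|^2&\le-|z-\bar z|^2-|u-\bar z|^2+2\alpha\langle B(z)-B(\bar z),u-\bar z\rangle-2\alpha\langle B(\bar z),\bar z-x\rangle\\&\le-\tfrac34|z-\bar z|^2-2\alpha\langle B(\bar z),\bar z-x\rangle.\end{aligned} \tag{5.7}$$

(i) By monotonicity and (5.1),

$$\langle B(\bar z),\bar z\rangle\ge|\bar z|^2-\tfrac a2|\bar z|\ge\tfrac12|\bar z|^2-\tfrac18a^2.$$

Set $x=0$ in (5.7) and use $|z-\bar z|^2+|\bar z|^2\ge|z|^2/2$. We obtain $|u|^2\le(1-\alpha/2)|z|^2+\alpha a^2/4\le a^2$.

(ii) Write $q'=q(\theta')$ and $r'=r(\theta')$. By (4.2) and (5.1), $|q'|\le a/2$ and $|x|\le r'\le a/2$. Thus both $|z-x|$ and $|\bar z-x|$ are at most $2a$. Since $Cx=q'$ and $x\in Z^*$, we have $\langle A(x,q'),\bar z-x\rangle\ge0$. With $D=D(\bar z,r)$, the three parts of $B$ satisfy

$$\langle A(\bar z,q),\bar z-x\rangle\ge\langle A(x,q)-A(x,q'),\bar z-x\rangle\ge-2aL\Delta,$$

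$$\langle C\bar z-q,\,C\bar z-q'\rangle\ge\tfrac12|C\bar z-q|^2-\tfrac12|q-q'|^2,$$

$$\langle D,\bar z-x\rangle\ge|D|\big(|D|+r-r'\big)\ge\tfrac12|D|^2-\tfrac12|r-r'|^2.$$

Here $|q-q'|^2\le\Delta$ and $|r-r'|^2\le\Delta$. Substituting into (5.7) and using $\alpha\le3/4$ and $\alpha(4aL+2)\le4a^2$, we obtain (5.5).

(iii) The vector $\eta=(z-\bar z)/\alpha-B(z)$ lies in $\mathcal N(\bar z)$, and

$$|A(\bar z,q)+\eta|\le(3L+8)|z-\bar z|+|C\bar z-q|+|D(\bar z,r)|.$$

In addition, $|T(\bar z)-A(\bar z,q)|\le L|C\bar z-q|$. The Cauchy–Schwarz inequality now gives (5.6). □

**Theorem 1.** *Suppose that (A2) holds and that problem (1.1) has a monotone model of order $d$, as it does under (A1) and (A3). Use the scan of Lemma 1, with $\sigma=d+1$, and functions $a,L$ satisfying (5.1) and (5.2). Then, for every $z^0\in Z$, system (5.3) has a trajectory, and each trajectory extends to $[0,\infty)$. Along each such trajectory, $z(t)=(v(t),p(t))$ converges in norm to a Kuhn–Tucker pair, and*

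$$\frac1t\int_0^t\rho(\bar z(s))^2\,ds\le c\,t^{-1/(d+2)},\qquad t>0. \tag{5.8}$$

*The constant $c$ depends only on $d$, $\operatorname{dist}(z^0,Z^*)$, and the functions $a,L$. The iterates (5.4) also converge in norm to a Kuhn–Tucker pair and satisfy (5.8) with a sum in place of the integral. In particular, $\rho(\bar z_k)\le\varepsilon$ for some $k=O(\varepsilon^{-2d-4})$.*

**Theorem 2.** *Suppose that problem (1.1) has a monotone model of order $d\ge1$ and a Kuhn–Tucker pair within a known distance $r_0$ of $z^0$. Use the scan (4.3), with $\sigma=d$, and functions $a,L$ satisfying (5.1) and (5.2). Then trajectories exist on $[0,\infty)$, and (5.8) holds for both processes with $1/(d+1)$ in place of $1/(d+2)$. The constant depends only on $d$, $r_0$, $a$, and $L$. In particular, $\rho(\bar z_k)\le\varepsilon$ for some $k=O(\varepsilon^{-2d-2})$. If $\dim H<\infty$, then the distances from $z(t)$ and $z_k$ to $Z^*$ tend to zero.*

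For $d=1$, Theorem 2 involves no space-filling curve. The right-hand side of (5.3) is then locally Lipschitz, and the single frozen parameter moves monotonically.

**Proof of Theorems 1 and 2.** In both cases there is an admissible value $\theta'\ge1$ that is bounded in terms of the quantities listed. Under the assumptions of Theorem 1, this follows by applying Lemma 1 to the point $(Cx,|x|)$ with $x\in Z^*$.

*Step 1. Existence and invariance.* Prescribe a continuous nondecreasing function $\theta(\cdot)$ on $[t_0,t_0+1]$ and initial values $z(t_0)\in Z_{\theta(t_0)}$ and $\psi(t_0)\in(0,1]$. Let $R_\theta$ be $\pi_Z$ followed by the projection onto the ball of radius $a(\theta)$. Since $0\in Z$, this is a 1-Lipschitz retraction onto $Z_\theta$.

The map $u(R_\theta z,\theta)$ is 2-Lipschitz in $z$ and continuous in $\theta$. Hence the equation $\dot z+z=u(R_\theta z,\theta)$ has a unique solution, and

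$$z(t)=e^{t_0-t}z(t_0)+\int_{t_0}^te^{s-t}u\,ds.$$

The sets $Z_\theta$ are closed, convex, and increasing in $\theta$. By Lemma 2(i), $z(t)\in Z_{\theta(t)}$, so the retraction can be removed. The equation without the retraction has no other solution in $Z$, since its right-hand side is Lipschitz in $z$ on bounded sets. As $0\le E\le1$, the second equation in (5.3) has a unique solution, with values in $(0,1]$.

By Gronwall's inequality, $z$ and $\psi$ depend continuously on $\theta(\cdot)$ in the uniform norm. Thus

$$\theta(\cdot)\mapsto\theta(t_0)+\kappa\int_{t_0}^{\,\cdot}\psi^{\sigma+1}ds$$

is a continuous self-map of the compact convex set of nondecreasing 1-Lipschitz functions with the given initial value. Schauder's theorem yields a solution of (5.3) on $[t_0,t_0+1]$.

Along any trajectory, $\psi>0$ and $\theta$ increases. The argument above therefore gives $z(t)\in Z_{\theta(t)}$ and $\psi(t)\le1$. Velocities are bounded on bounded time intervals, so every trajectory extends to $[0,\infty)$.

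*Step 2. No admissible value $\theta'\ge1$ is ever reached.* Suppose that $\theta(t_2)=\theta'$, and let $t_1$ be the time at which $\theta(t_1)=\theta'-1$. Fix $x\in S_{\theta'}$. On $[t_1,t_2)$, put

$$\Delta=(\theta'-\theta)^{1/\sigma},\qquad V=\frac{|z-x|^2}{4a^2},\qquad W=V+\ln\frac\psi\Delta.$$

Then $0\le V\le1$ and $W(t_1)\le1$. Furthermore,

$$\frac d{dt}|z-x|^2=2\langle u-z,z-x\rangle\le|u-x|^2-|z-x|^2. \tag{5.9}$$

Since $a$ does not decrease, (5.5) gives $\dot V\le\Delta-E$. On the other hand, $\frac d{dt}\ln\psi=E-\psi$. The error signal cancels in the sum, and

$$\dot W\le\Delta-\psi+\frac\kappa\sigma\,\psi\Big(\frac\psi\Delta\Big)^\sigma.$$

If $2\le W\le3$, then $e\le\psi/\Delta\le e^3$, and so $\dot W\le\psi(e^{-1}-1+\frac14)<0$. Consequently, $W\le3$ throughout $[t_1,t_2)$, and therefore $\psi\le e^3\Delta$. It follows that

$$\dot\theta\le\tfrac14\psi\,(\theta'-\theta)\le\tfrac14(\theta'-\theta).$$

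Hence $\theta'-\theta(t_2)\ge e^{-(t_2-t_1)/4}>0$, a contradiction. Thus $\theta(t)$ increases to a finite limit $\theta_\infty$, and

$$\theta_\infty\le\theta'\quad\text{for every admissible }\theta'\ge1. \tag{5.10}$$

In particular, $z(t)$ is bounded, and $\alpha/a^2$ is bounded away from zero.

*Step 3. The rate.* For an admissible $\theta'\ge1$, we have $\kappa\int_0^\infty\psi^{\sigma+1}ds\le\theta'$. The logistic equation, the bound $\psi\le1$, and Hölder's inequality give

$$\frac1t\int_0^tE\,ds=\frac{\ln\psi(t)}t+\frac1t\int_0^t\psi\,ds\le\Big(\frac{\theta'}{\kappa t}\Big)^{1/(\sigma+1)}. \tag{5.11}$$

Since $\rho(\bar z)^2\le c_1(\theta')E$, this proves the estimates in both theorems.

*Step 4. Weak limit points.* Call a sequence $t_j\to\infty$ *good* if $E(t_j)\to0$. Good sequences exist by (5.11). Write $q_\infty$, $r_\infty$, and $S_\infty$ for the objects corresponding to $\theta_\infty$.

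For a good sequence, put $y_j=\bar z(t_j)$. The definition of $E$ gives

$$y_j-z(t_j)\to0,\qquad Cy_j\to q_\infty,\qquad\limsup_j|y_j|\le r_\infty. \tag{5.12}$$

By (5.6), there are $\eta_j\in\mathcal N(y_j)$ such that $\omega_j=A(y_j,q_\infty)+\eta_j\to0$. For every $y\in Z$,

$$\langle A(y,q_\infty),y-y_j\rangle\ge\langle A(y_j,q_\infty),y-y_j\rangle\ge\langle\omega_j,y-y_j\rangle\to0.$$

By (4.1) and (5.12), every weak limit point of the bounded sequence $z(t_j)$ belongs to $S_\infty$. In particular, $S_\infty\ne\emptyset$.

*Step 5. Strong convergence along good sequences.* We claim that, if $\dim H<\infty$ or the scan is ordered, then

$$\operatorname{dist}(z(t_j),S_\infty)\to0\quad\text{for every good sequence.} \tag{5.13}$$

In finite dimension this follows from Step 4.

Let the scan be ordered. If some $x\in S_\infty$ had $|x|<r_\infty$, then the scan would visit $(q_\infty,|x|)$ at some $\theta'\in[1,\theta_\infty)$. This value would be admissible, contrary to (5.10). So the convex set $S_\infty$ lies on the sphere $|x|=r_\infty$ and therefore consists of one point $z^*$. By Step 4, $z(t_j)$ converges weakly to $z^*$, and $\limsup|z(t_j)|\le|z^*|$. In a Hilbert space this implies $z(t_j)\to z^*$ in norm.

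*Step 6. Convergence of the whole trajectory.* Assume (5.13), and let $U(t)=\operatorname{dist}(z(t),S_\infty)^2$. Then $\dot U=2\langle\dot z,z-x\rangle$, where $x$ is the projection of $z(t)$ onto $S_\infty$. For large $t$, inequalities (5.5) and (5.9) with $\theta'=\theta_\infty$ give

$$\dot U\le4a^2(\Delta-E),\qquad\Delta=(\theta_\infty-\theta)^{1/\sigma}\to0.$$

Fix $\delta>0$. By (5.13), there is a $\tau>0$ such that, for all large $t$, the inequality $U(t)\ge\delta$ implies $E(t)\ge2\tau$. Once $\Delta\le\tau$, it also implies $\dot U\le-\tau$. Hence $\limsup U\le\delta$. Since $\delta$ is arbitrary, $U(t)\to0$. This proves all assertions about (5.3).

*Step 7. The iterative process.* Lemma 2(i) and the inequality $\psi e^{1-\psi}\le1$ give $z_k\in Z_{\theta_k}$ and $0<\psi_k\le1$. Define $\Delta_k$, $V_k$, and $W_k$ as in Step 2.

The increments of $\theta_k$ are at most $1/4$. At the first index with $\theta_k\ge\theta'-1$, if there is one, we therefore have $\Delta_k\ge3/4$ and $W_k\le3$. Now suppose that $\theta'-1\le\theta_k<\theta'$ and $W_k\le3$. Then

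$$\theta_{k+1}-\theta_k\le\tfrac14\psi_k(\theta'-\theta_k).$$

Thus $\theta_{k+1}<\theta'$ and $\ln(\Delta_k/\Delta_{k+1})\le-\ln(1-\psi_k/4)\le\psi_k/2$. By (5.5), $V_{k+1}-V_k\le\Delta_k-E_k$, and so

$$W_{k+1}-W_k\le\Delta_k-\psi_k/2.$$

The right-hand side never exceeds 1, and it is negative if $W_k\ge2$. Hence $W_{k+1}\le3$, and (5.10) follows by induction.

Step 3 holds with sums, because $\sum_{j<k}E_j=\ln\psi_k+\sum_{j<k}\psi_j$. Steps 4 and 5 are unchanged. In Step 6, (5.5) gives $U_{k+1}-U_k\le4a^2(\Delta_k-E_k)$. For large $k$, the value $U_k$ thus falls by at least $\tau$ whenever $U_k\ge\delta$, and otherwise it rises by at most $4a^2\Delta_k\to0$. Again $\limsup U_k\le\delta$. Both theorems are proved. □

## 6. A LOWER BOUND

We now show that the leading term $2d$ of the exponents cannot be reduced, even for biaffine constraints. Hiding a perturbation in one of many disjoint balls is a standard device [21], and exponential lower bounds for fixed points were obtained in [22]. The specific feature here is a resonance, by which $d$ skew constraints produce about $\varepsilon^{-2d}$ well-separated candidates while $F$ remains monotone.

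**Theorem 3.** *Let $d\ge1$, $0<\varepsilon\le1/6$, and $N=\lfloor(6\varepsilon)^{-2}\rfloor$. There are $N^d$ problems (1.1) on $\Omega_0=\mathbb R^{2dN+1}$ that satisfy (A1)–(A3) with $\lambda_i=1/2$ and have the following properties.*

*(i) They share the same $m=d$ constraints of the form (2.1), with coefficients of norm at most 1. In each problem, $F$ is 4-Lipschitz, $|F(0)|\le\sqrt d+1$, and some Kuhn–Tucker pair has norm at most $\sqrt{5d}$.*

*(ii) A deterministic method that evaluates $F$ at $n$ adaptively chosen points and then returns a pair $z\in Z$ achieves $\rho(z)\le\varepsilon$ on at most $n+1$ of these problems. A randomized method of this kind succeeds with probability at most $(n+1)/N^d$ on at least one of them.*

**Proof.** Identify $H$ with $(\mathbb C^N)^d\times\mathbb R$, equipped with the real inner product. Write $v=(x,y)$ and $w=(x',y')$, where $x=(x_1,\dots,x_d)$ and $x_j=(x_{j1},\dots,x_{jN})$. Put

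$$g_j(v,w)=\langle-\mathrm ix_j,x_j'\rangle-y,\qquad j=1,\dots,d.$$

Then $h_j(v)=-y$. The vector $G_j(v)$ has the entry $-\mathrm ix_j$ in the $j$th block and zeros elsewhere.

For $\nu\in\{1,\dots,N\}^d$, define

$$x^\nu_{jk}=\frac1{1+\mathrm i(k-\nu_j)}.$$

We have $|x_j^\nu|^2\le\sum_{\ell\in\mathbb Z}(1+\ell^2)^{-1}<4$. If $\ell=\nu_j-\nu_j'\ne0$, then the coordinate $(j,\nu_j)$ shows that

$$|x^\nu-x^{\nu'}|\ge\frac{|\ell|}{\sqrt{1+\ell^2}}\ge\frac1{\sqrt2}>\frac23.$$

Hence the closed balls $X_\nu=\{x:|x-x^\nu|\le1/3\}$ are pairwise disjoint. Define the operator $F^\nu$ by

$$F^\nu_{jk}(v)=\frac{(1+\mathrm ik)x_{jk}-1}N,\qquad F^\nu_y(v)=y+4\varepsilon\min\{1,\,3|x-x^\nu|\}.$$

Its Lipschitz constant is at most $\sqrt2+12\varepsilon<4$, and $|F^\nu(0)|\le\sqrt d+1$. Since $1/N\ge36\varepsilon^2$,

$$\langle F^\nu(v)-F^\nu(w),v-w\rangle\ge\frac{|x-x'|^2}N+|y-y'|^2-12\varepsilon|x-x'|\,|y-y'|\ge0.$$

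So $F^\nu$ is monotone, and (A3) holds by Section 2.1.

At the point $x=x^\nu$, $y=0$, $p=\nu/N$, we have

$$F^\nu_{jk}-\mathrm ip_jx_{jk}=\frac{(1+\mathrm i(k-\nu_j))x^\nu_{jk}-1}N=0,\qquad F^\nu_y=0,\qquad h=0.$$

This point is a Kuhn–Tucker pair with squared norm at most $5d$, which proves (i).

Suppose that $x\notin X_\nu$ and $\rho(z)\le\varepsilon$. The $y$-component of $T(z)$ is then $y+4\varepsilon$, so $y\le-3\varepsilon$. The $p_1$-component of every element of $T(z)+\mathcal N(z)$ is therefore at most $y/2\le-3\varepsilon/2$, a contradiction. Thus a successful output must have $x\in X_\nu$.

For $x\notin X_\nu$, the operator $F^\nu$ coincides with the operator $F^0$ obtained by replacing the minimum by 1. Run a deterministic method with the answers supplied by $F^0$. The $x$-components of its $n$ queries and of its output lie in at most $n+1$ of the balls. For every other $\nu$, the run on $F^\nu$ is identical, and the output fails. The randomized assertion follows by averaging over $\nu$ and over the random choices. □

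Theorems 2 and 3 place the optimal dimension-free exponent for the class (A1)–(A3), with bounded data and a known bound on one Kuhn–Tucker pair, between $2d$ and $2d+2$ for every $d\ge1$. We have not determined its exact value.

## REFERENCES

1. Antipin, A.S., Solving variational inequalities with coupling constraints with the use of differential equations, *Differ. Equations*, 2000, vol. 36, no. 11, pp. 1587–1596.
2. Antipin, A.S., *Zh. Vychisl. Mat. Mat. Fiz.*, 2000, vol. 40, no. 9, pp. 1291–1307.
3. Wu, Y., Luo, Q., and Ouyang, Y., Parameter-free first-order method for constrained variational inequalities, arXiv:2611.00229.
4. Nesterov, Yu. and Scrimali, L., *Discrete Contin. Dyn. Syst.*, 2011, vol. 31, pp. 1383–1396.
5. Antipin, A.S., Mijailović, N., and Jaćimović, M., *Comput. Math. Math. Phys.*, 2011, vol. 51, pp. 1856–1863.
6. Alizadeh, Z. and Jalilzadeh, A., Convergence analysis of non-strongly-monotone stochastic quasi-variational inequalities, arXiv:2401.03076.
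7. Facchinei, F., Kanzow, C., and Sagratella, S., *Math. Program.*, 2014, vol. 144, pp. 369–412.
8. Jardim, M., Sagastizábal, C., and Solodov, M., Solving quasi-variational inequalities using the progressive decoupling of linkages, arXiv:2608.27694.
9. Kanzow, C. and Steck, D., Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, arXiv:1810.00406.
10. Bernasconi, M., Castiglioni, M., Celli, A., and Farina, G., Improved hardness results for min-max optimization with coupled constraints, arXiv:2411.03248.
11. Korpelevich, G.M., *Ekonom. Mat. Metody*, 1976, vol. 12, pp. 747–756.
12. Nabetani, K., Tseng, P., and Fukushima, M., *Comput. Optim. Appl.*, 2011, vol. 48, pp. 423–452.
13. Adsul, B., Garg, J., Mehta, R., Sohoni, M., and von Stengel, B., *Oper. Res.*, 2021, vol. 69, pp. 613–631.
14. Butz, A.R., *J. Math. Anal. Appl.*, 1972, vol. 37, pp. 351–383.
15. Galántai, A., *Numer. Algorithms*, 2018, vol. 78, pp. 625–641.
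16. Mårtensson, B., *Systems Control Lett.*, 1985, vol. 6, pp. 87–91.
17. Antipin, A.S. and Vasil'ev, F.P., *Comput. Math. Math. Phys.*, 2005, vol. 45, no. 1, pp. 23–36.
18. Kinderlehrer, D. and Stampacchia, G., *An Introduction to Variational Inequalities and Their Applications*, New York, 1980.
19. Sagan, H., *Space-Filling Curves*, New York, 1994.
20. Strongin, R.G. and Sergeyev, Ya.D., *Global Optimization with Non-Convex Constraints*, Dordrecht, 2000.
21. Nemirovsky, A.S. and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, New York, 1983.
22. Hirsch, M.D., Papadimitriou, C.H., and Vavasis, S.A., *J. Complexity*, 1989, vol. 5, pp. 379–416.
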